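# The Exact Limits of Efficient Post-Training Compression: Pruning, Quantization, and the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-training pruning minimizes a quadratic reconstruction error under a sparsity constraint. We determine how well this can be done in polynomial time, as a function of the condition number $\kappa$, assuming only $\mathsf P\ne\mathsf{NP}$.

For every $\kappa>1$, the best possible approximation factor is exactly $\kappa$, and the score of `Wanda` attains it. To match the error of the best $k$-sparse solution, about $\kappa k$ nonzero weights suffice, and doing so with $(\kappa-\epsilon)k$ is NP-hard. More generally, $Ck$ weights recover exactly a fraction $\min\{1,C/\kappa\}$ of the best error reduction. This proves the conjecture of Axiotis and Sviridenko on sparse least squares, with the sharp constant and without the Small-Set Expansion hypothesis.

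We also give one algorithm whose approximation factor is optimal for every fixed block format, including N:M sparsity, scalar and vector quantization, and mixed precision.

## 1 Introduction

Given weights $\mathbf W$ and calibration inputs $\mathbf X$, post-training pruning seeks a sparse $\widetilde{\mathbf W}$ that makes $\|\mathbf X(\widetilde{\mathbf W}-\mathbf W)\|_F^2$ small. Writing $w,x\in\mathbb R^d$ for the two vectorized matrices, the problem is

$$
\underset{\|x\|_0\le k}{\operatorname{minimize}}\quad f(x):=(x-w)^\top H(x-w).\tag{1}
$$

This is also best subset selection in linear regression.

Yi (2025, Chapter 6) asks for a theory of post-training pruning. He shows that the scores of `Wanda` (Sun et al., 2024) and its relatives are the costs of deleting a *single* weight under suitable objectives. When many weights are deleted, these costs interact. `SparseGPT` (Frantar and Alistarh, 2023) and later methods spend much computation on the interactions. It is therefore natural to ask:

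*What is the best guarantee that any efficient compression method can offer, and which method achieves it?*

**Contributions.** We answer this question as follows.

1. **`Wanda` is worst-case optimal.** Its error is at most $\kappa$ times the optimum. A factor $\kappa-\epsilon$ is NP-hard at every fixed sparsity ratio, even if the surviving weights may be changed.
2. **The cost of efficient computation is a factor $\kappa$ in sparsity.** With $Ck$ weights, the attainable fraction of the best $k$-sparse error reduction is $\min\{1,C/\kappa\}$. The same law holds for rank constraints. Up to a factor $\log^2\kappa$, the sparsity barrier persists for almost polynomially large $\kappa$, unless NP has quasi-polynomial algorithms.
3. **One algorithm is optimal for all block formats.** It solves a semidefinite program, adds Gaussian noise, and takes one proximal gradient step. For 2:4 sparsity, its guarantee is strictly better than that of `Wanda`.

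**Table 1:** Polynomial-time guarantees for (1).

| Quantity | Earlier algorithms | Earlier lower bounds | This paper |
|---|---|---|---|
| Sparsity factor needed to match the optimum | $O(\kappa)$ | $\kappa^{1-\gamma}$, assuming Small-Set Expansion | exactly $\kappa$ |
| Fraction of the error reduction, $Ck$ weights | $1-e^{-C/\kappa}$ | oracle model, general set functions | exactly $\min\{1,C/\kappa\}$ |
| Error factor, $k$ weights | $\kappa$ | NP-hardness without a sharp factor | exactly $\kappa$ |

## 2 Related Work

**Algorithms for sparse optimization.** Once the mask is fixed, the best weights solve a convex quadratic program; see Mozaffari (2026) for this step in language models. The difficulty lies in choosing the mask.

To match the best $k$-sparse error up to $\tau$, greedy methods use $O(\kappa k\log(1/\tau))$ weights (Shalev-Shwartz et al., 2010). Iterative hard thresholding uses $O(\kappa^2k)$ (Jain et al., 2014), and Axiotis and Sviridenko (2021) obtained $O(\kappa k)$. These bounds require only a restricted condition number. The fraction $1-e^{-C/\kappa}$ follows from the analysis of Das and Kempe (2011).

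**Hardness.** Problem (1) is NP-hard (Natarajan, 1995). Without control of the conditioning, it is very hard to approximate (Foster et al., 2015). Zhang et al. (2014) proved a lower bound in terms of the restricted eigenvalue for estimators that must be exactly $k$-sparse. Harshaw et al. (2019) proved oracle lower bounds for weakly submodular functions.

Axiotis and Sviridenko conjectured that sparsity $O(\kappa^{1-\gamma}k)$ is unattainable for every $\gamma>0$. The closest earlier work is that of Lin, Mirrokni and Woodruff (2026), who proved this under a version of the Small-Set Expansion hypothesis. We weaken the assumption to $\mathsf P\ne\mathsf{NP}$ and replace $\kappa^{1-\gamma}$ by $\kappa-\epsilon$.

**Techniques we build on.** Our first algorithm combines the known perspective relaxation and its randomized rounding (Pilanci et al., 2015; Xie and Deng, 2020) with a thresholding step.

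Our main reduction uses the subspace associated with Smooth Label Cover, together with a central limit argument. This method is due to Guruswami et al. (2016) and Briët et al. (2017). The idea of turning a badly rounded semidefinite solution into a reduction is due to Raghavendra (2008), who assumed the Unique Games Conjecture.

The new ingredients are a test with many scales, which yields the exact constants, and a rounding rule that matches the reduction for every format.

## 3 Prerequisites

**Assumption 1.** $I\preceq H\preceq\kappa I$ for some $\kappa>1$.

We write $f_k^\star$ for the optimal value of (1). The *error reduction* of $x$ is $\Gamma(x):=f(0)-f(x)$, and $\Gamma_k^\star:=f(0)-f_k^\star$. In regression, $\Gamma$ is the explained sum of squares. The operator $\operatorname{top}_s$ keeps the $s$ entries of largest magnitude.

Inputs are rational. Convex programs are solved to additive accuracy $\tau$, in time polynomial in the input size and $\log(1/\tau)$. We omit this $\tau$ from the upper bounds. The lower bounds have additive gaps bounded away from zero, so it does not affect them.

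**Proposition 1.** *Under Assumption 1, $f(\operatorname{top}_k(w))\le\kappa f_k^\star$.*

*Proof.* For any $k$-sparse $x$,
$$f(\operatorname{top}_k(w))\le\kappa\|\operatorname{top}_k(w)-w\|^2\le\kappa\|x-w\|^2\le\kappa f(x).\qquad\square$$

**Remark 1 (`Wanda` and `SymWanda`).** Rescaling coordinates preserves supports. We may therefore give $H$ a constant diagonal and take $\kappa$ to be the condition number of the rescaled matrix. Then $\operatorname{top}_k$ ranks the original weights by $|w_i|\sqrt{H_{ii}}$, which is the score of `Wanda`. For the squared symmetric objective of Yi (2025), it is the corresponding `SymWanda` score.

Define $T:=I-H/\kappa$ and the gradient step $\hat u:=u-\frac1\kappa H(u-w)=w+T(u-w)$. For all $x$ and $u$,

$$
f(x)\le f(u)+\langle\nabla f(u),x-u\rangle+\kappa\|x-u\|^2=\kappa\|x-\hat u\|^2+(u-w)^\top HT(u-w),\tag{2}
$$

with equality at $x=u$. We will also use

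$$
\|a+b\|^2\le\kappa\|a\|^2+\tfrac{\kappa}{\kappa-1}\|b\|^2.\tag{3}
$$

## 4 Unstructured Pruning

### 4.1 Proposed algorithm `RelaxTop`

> **Algorithm 1** `RelaxTop`
>
> **Input:** $H,w$ and integers $s\ge k\ge1$. Set $C=s/k$ and $\theta=\min\{1,C/\kappa\}$.
>
> 1. Minimize $f(u)+\sum_i(u_i^2/z_i-u_i^2)$ over $u\in\mathbb R^d$ and $z\in[0,1]^d$ with $\sum_iz_i\le k$, where $0/0=0$.
> 2. Return the better of $\operatorname{top}_s(\hat u)$ and $\operatorname{top}_s(\widehat{\theta u})$.

Step 1 is convex because $H\succeq I$.

**Theorem 1 (upper bounds).** *Under Assumption 1, `RelaxTop` returns an $s$-sparse $x$ with*
$$
f(x)\le\max\{1,\kappa/C\}\,f_k^\star\qquad\text{and}\qquad\Gamma(x)\ge\min\{1,C/\kappa\}\,\Gamma_k^\star .
$$
*In particular, $s=\lceil\kappa k\rceil$ gives $f(x)\le f_k^\star$.*

### 4.2 Matching lower bounds

Our main result shows that Proposition 1 and Theorem 1 cannot be improved.

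**Theorem 2 (sharp hardness).** *Fix $\kappa>1$, $C\in[1,\kappa)$ and a small $\epsilon>0$. Each of the following tasks is NP-hard on instances satisfying Assumption 1.*

*(a) Find a $k$-sparse $x$ with $f(x)\le(\kappa-\epsilon)f_k^\star$. This remains hard when $k=\lfloor\beta d\rfloor$, for any fixed $\beta\in(0,1)$.*

*(b) Find a $Ck$-sparse $x$ with $\Gamma(x)\ge(C/\kappa+\epsilon)\Gamma_k^\star$. In particular, it is NP-hard to find one with $f(x)\le f_k^\star$.*

*(c) For $\kappa\ge150C$, find a $Ck$-sparse $x$ with $f(x)\le\frac{\kappa}{150C}f_k^\star$.*

*The hard instances are layers with one output neuron and rational calibration inputs. Their condition number is at most $\kappa$ also after the rescaling of Remark 1.*

**Theorem interpretation.** By (a), no polynomial-time mask search or weight update has a better worst-case factor than `Wanda`. By (b), the sparsity factor needed to match the optimum has a threshold at exactly $\kappa$. Part (c) shows that the error factor between these two endpoints is $\Theta(\kappa/C)$.

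Restricted condition numbers never exceed $\kappa$. Hence (b), applied with a large constant $\kappa$, proves the Axiotis–Sviridenko conjecture under $\mathsf P\ne\mathsf{NP}$.

**Remark 2 (idea of the proof).** We let $H$ equal $1$ on a subspace $V$ and $\kappa$ on its complement. For a satisfiable formula, $V$ contains the fluctuation of a sparse vector around its mean. Otherwise, every vector of $V$ is locally close to a Gaussian with the same covariance, up to scale.

Such a Gaussian can still help choose a mask, and this would cost us a constant factor. We therefore plant equal amounts of signal at $L$ geometrically spaced densities. The planted vector profits at all $L$ densities. A Gaussian pays for all of them but profits at only $O(1)$.

The next result allows $\kappa$ to grow with the dimension.

**Theorem 3 (large condition numbers).** *There is an absolute constant $c>0$ with the following property. Given a 3SAT formula of size $n$ and an integer $\kappa\ge2$, one can construct in time $n^{O(\log\kappa)}$ an instance satisfying Assumption 1 such that:*

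- *if the formula is satisfiable, then $\Gamma_k^\star\ge k$;*
- *otherwise, $\Gamma(x)<k/2$ whenever $\|x\|_0\le ck\kappa/\log^2\kappa$.*

With $\log\kappa=\Theta((\log n)^{1/\epsilon})$, the reduction takes quasi-polynomial time and $\kappa\ge2^{(\log d)^{1-\epsilon}}$.

**Corollary 1 (low rank).** *Let $x,w$ be matrices, and let $H$ be a general operator on matrices satisfying Assumption 1. The guarantees of Theorem 1 and the three hardness factors of Theorem 2 hold with rank in place of sparsity.*

## 5 Block Formats

### 5.1 A general class of formats

**Definition 1.** A *format* consists of a group size $M$, finitely many rational affine subspaces $Q_j\subseteq\mathbb R^M$, and rational prices $c_j\ge0$. Split a vector $x$ into groups $x_b\in\mathbb R^M$ and set
$$P(x):=\sum_b\min\{c_j:x_b\in Q_j\},\qquad\min\emptyset=\infty.$$
The compression problem is to minimize $F:=f+P$. Its optimal value is $F^\star$.

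With zero prices, coordinate subspaces give N:M sparsity, and single points give quantization with a finite codebook. Prices express mixed precision or an $\ell_0$ penalty.

Define
$$
\psi(u):=\min_x\{\kappa\|x-u\|^2+P(x)\},
$$
and let $\operatorname{round}(u)$ be a minimizer. Both are computed group by group.

**Definition 2.** A *test* consists of a vector $w_0\in\mathbb R^q$ with $M\mid q$, a number $\nu\ge\kappa/(\kappa-1)$, and a finitely supported, mean-zero random vector $\xi\not\equiv0$ in $\mathbb R^q$. Let
$$\Phi(h):=\psi(w_0+h)+\nu\|h\|^2,\qquad G\sim\mathcal N(0,\mathbb E\xi\xi^\top).$$
The *Gaussian gap* of the format is
$$
\rho^\star:=\max\left\{1,\ \sup_{\text{tests}}\frac{\inf_{\alpha\ge0}\mathbb E\Phi(\alpha G)}{\mathbb E\Phi(\xi)}\right\}.
$$

Inequality (3) gives $\Phi(0)\le\kappa\Phi(h)$ for all $h$. Hence $\rho^\star\le\kappa$.

### 5.2 Proposed algorithm `GaussProx`

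Our relaxation has variables $\bar x\in\mathbb R^d$, $S\succeq0$, and $Z_{bj}\succeq0$. The range of $Z_{bj}$ must lie in $\operatorname{span}\{(1,y):y\in Q_j\}$. We solve

$$
\operatorname{minimize}\ \ f(\bar x)+\operatorname{tr}(HS)+\sum_{b,j}c_j(Z_{bj})_{00}
\quad\text{s.t.}\quad
\sum_jZ_{bj}=\begin{pmatrix}1&\bar x_b^\top\\ \bar x_b&\bar x_b\bar x_b^\top+S_{bb}\end{pmatrix}\ \ \forall b.\tag{4}
$$

Substituting $Y=\bar x\bar x^\top+S$ makes this a semidefinite program. Its value is at most $F^\star$, as one sees by taking $S=0$.

> **Algorithm 2** `GaussProx`
>
> **Input:** $H,w$, a format, and $\eta>0$.
>
> 1. Solve (4). Let $\mathrm{val}$ be its value, and set $B=\operatorname{tr}(HTS)$.
> 2. Draw $g\sim\mathcal N(0,S)$.
> 3. For $\ell=0,\dots,\lceil\kappa/\eta\rceil$, set $\alpha=\ell\eta\sqrt{\mathrm{val}/(\kappa B)}$ and $u=\bar x+\alpha g$, and compute $\operatorname{round}(\hat u)$. If $B=0$, use only $\alpha=0$.
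> 4. Return the candidate with the smallest value of $F$.

**Theorem 4 (optimality for every format).** *Fix a format and a rational $\kappa>1$. Under Assumption 1:*

*(a) `GaussProx` runs in polynomial time and returns $x$ with $\mathbb EF(x)\le(\sqrt{\rho^\star}+\eta)^2F^\star$.*

*(b) For every $\rho\in[1,\rho^\star)$, finding $x$ with $F(x)\le\rho F^\star$ is NP-hard.*

Thus, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the approximation threshold of the format is exactly $\rho^\star$.

**Proposition 2 (N:M sparsity).** *For N:M sparsity, $\rho^\star\le1+(\kappa-1)\frac N{N+1}$.*

**Remark 3 (comparison for 2:4).** The bound is $(2\kappa+1)/3$, whereas the worst-case factor of `Wanda` remains $\kappa$. To see the latter, let every group of $w$ be $(1,1,1+\epsilon,1+\epsilon)$. Let $r$ be the indicator of the larger entries, and take $H=\kappa I-(\kappa-1)rr^\top/\|r\|^2$. For large $d$, `Wanda` keeps the larger entries and has error $\kappa d/2$, even after optimal weight updates. The opposite mask has error $(1+\epsilon)^2d/2$.

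## 6 Discussion and Future Work

**Structure of real layers.** Our lower bounds are worst-case statements, and we report no experiments. They show that a proof of a better approximation factor than `Wanda`'s for unstructured pruning must use more about real layers than their conditioning.

**Remaining constants.** For $1<C<\kappa$, we determine the attainable error reduction exactly, but the error factor only up to an absolute constant. We do not know a closed form for $\rho^\star$. Our algorithms use the full condition number. With a restricted one, the optimal sparsity factor lies between our $\kappa$ and the known $O(\kappa)$.

**Scalability.** `GaussProx` is a polynomial-time method, but (4) is expensive for large layers. A faster method with the same guarantee would be valuable.

## Appendix: Missing Proofs

### A.1 Proof of Theorem 1

Let $(u,z)$ solve Step 1, and set $R:=\sum_i(u_i^2/z_i-u_i^2)\ge0$. An optimal sparse vector, paired with the indicator of its support, is feasible. Hence $f(u)+R\le f_k^\star$.

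Put
$$p_i:=\frac{Cz_i}{1+(C-1)z_i}\in[0,1].$$
Then $\sum_ip_i\le s$, and $1/p_i-1=(1/z_i-1)/C$ whenever $z_i>0$. The polytope $\{p\in[0,1]^d:\sum_ip_i\le s\}$ has integral vertices. So some random set of size at most $s$ contains each $i$ with probability $p_i$.

Define $\tilde u_i=u_i/p_i$ on this set and $\tilde u_i=0$ elsewhere. This is an unbiased compression of $u$:
$$\mathbb E\tilde u=u,\qquad\mathbb E\|\tilde u-u\|^2=R/C.$$

Let $t\in\{1,\theta\}$. The vector $x_t=\operatorname{top}_s(\widehat{tu})$ minimizes the upper bound (2), based at $tu$, over all $s$-sparse vectors. Comparing it with $t\tilde u$ and taking expectations gives
$$
f(x_t)\le f(tu)+t^2\kappa R/C\le f(tu)+t^2R/\theta .
$$
For $t=1$, this is at most $f_k^\star/\theta$. For $t=\theta$, convexity bounds it by
$$(1-\theta)f(0)+\theta\big(f(u)+R\big)\le f(0)-\theta\Gamma_k^\star.\qquad\square$$

### A.2 A subspace that is either planted or Gaussian

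A Smooth Label Cover instance consists of a regular graph $(\mathcal V,\mathcal E)$ and maps $\pi_{ev}:[R]\to[R']$, one for each endpoint $v$ of each edge $e$. A labeling $\ell$ satisfies $e=uv$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$.

**Fact 1** (Guruswami et al., 2016; see also Briët et al., 2017). *For all $\zeta,\gamma>0$ there are integers $R,R'$, and an integer $t$ depending only on $\zeta$, for which it is NP-hard to distinguish the following cases:*

- *YES: some labeling satisfies all edges;*
- *NO: every labeling satisfies less than a fraction $\zeta$ of the edges.*

*This holds for instances with the following three properties.*

1. *For each $v$ and $i\ne i'$, at most a fraction $\gamma$ of the edges $e\ni v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.*
2. *Every preimage $\pi_{ev}^{-1}(j)$ has at most $t$ elements.*
3. *Every set containing a constant fraction $\delta$ of the vertices induces at least a fraction $\delta^2/2$ of the edges.*

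Let $\mathcal H$ be the space of tuples $a=(a_v)_{v\in\mathcal V}$, with $a_v\in\mathbb R^R$, such that
$$
\sum_{i\in\pi_{eu}^{-1}(j)}a_u(i)=\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)\qquad\text{for all }e=uv\text{ and }j\in[R'].\tag{5}
$$
The next lemma is the decoding argument of the two papers just cited. We include it for completeness.

**Lemma 1.** *For every $\eta\in(0,1)$ there are $\zeta,\gamma>0$ such that the following holds in the NO case. For each $a\in\mathcal H$, at most a fraction $\eta$ of the vertices satisfy both $\|a_v\|_\infty\ge\eta$ and $\|a_v\|\le1/\eta$.*

*Proof.* Set $\zeta=\eta^{10}/64$, which fixes $t$. Then set $b=16t^2/\eta^4$ and $\gamma=\eta^2/(4b^2)$.

Suppose that the set $U$ of such vertices has density above $\eta$. For $v\in U$, define
$$A_v=\{i:|a_v(i)|\ge\eta/2\},\qquad B_v=\{i:|a_v(i)|\ge\eta/(4t)\}.$$
Then $1\le|A_v|\le4/\eta^4$ and $|B_v|\le b$.

Call an edge $e=uv$ inside $U$ *good* if $\pi_{eu}$ is injective on $B_u$ and $\pi_{ev}$ is injective on $B_v$. By regularity and properties 1 and 3, good edges form a fraction at least $\eta^2/2-\gamma b^2=\eta^2/4$ of all edges.

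Take a good edge and a label $i$ with $|a_u(i)|\ge\eta$, and put $j=\pi_{eu}(i)$. By property 2, the left side of (5) has magnitude at least $3\eta/4$. On the right, labels outside $B_v$ contribute at most $\eta/4$, and at most one label lies in $B_v$. Hence some $i'\in A_v$ has $\pi_{ev}(i')=j$.

Choose labels independently and uniformly from the sets $A_v$. Each good edge is satisfied with probability at least $\eta^8/16$. The expected fraction of satisfied edges is at least $\zeta$, a contradiction. $\square$

**Lemma 2.** *Fix a mean-zero random vector $\xi\not\equiv0$ that is uniform on a finite list $\Omega$ of points in $\mathbb Q^q$, with repetitions allowed. Fix $\epsilon_0>0$ and a continuous function $\Phi:\mathbb R^q\to\mathbb R$ with $\Phi(h)\ge\|h\|^2$. Put*
$$\phi^\star=\inf_{\alpha\ge0}\mathbb E\Phi(\alpha G),\qquad G\sim\mathcal N(0,\mathbb E\xi\xi^\top).$$
*Given a rational subspace $V\subseteq(\mathbb R^q)^n$, it is NP-hard to distinguish the following cases:*

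- *YES: for some $h\in V$, the empirical distribution of the blocks $h_1,\dots,h_n$ is the law of $\xi$;*
- *NO: every $h\in V$ satisfies $\frac1n\sum_\omega\Phi(h_\omega)\ge\phi^\star-\epsilon_0$.*

*We may also require that $\sum_\omega h_\omega=0$ for all $h\in V$, and that the orthogonal projector $\Pi$ onto $V$ has all diagonal entries below any fixed positive constant.*

*Proof.* Index the blocks by $\omega=(v,y)\in\mathcal V\times\Omega^R$. Let $V$ consist of the vectors
$$
h_{(v,y)}=\sum_{i=1}^Ra_v(i)\,y_i,\qquad a\in\mathcal H.
$$
Since $R$ is constant, this construction takes polynomial time. The blocks sum to zero because $\mathbb E\xi=0$. Repeating each block $r$ times changes no empirical distribution, and it ensures $\Pi_{ii}\le1/r$.

In the YES case, take $a_v=e_{\ell(v)}$. Then $h_{(v,y)}=y_{\ell(v)}$ has the required distribution.

For the NO case, set $m(a)=\mathbb E\Phi(\sum_ia(i)\xi_i)$, where the $\xi_i$ are independent copies of $\xi$. We must bound the average of $m(a_v)$ from below.

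Let $K^2=\Phi(0)/\mathbb E\|\xi\|^2$. If $\|a\|\ge K$, then
$$m(a)\ge\|a\|^2\,\mathbb E\|\xi\|^2\ge\Phi(0)\ge\phi^\star.$$

Next, there is $\eta>0$, independent of the length of $a$, such that $\|a\|\le K$ and $\|a\|_\infty<\eta$ imply $m(a)\ge\phi^\star-\epsilon_0/2$. Otherwise there would be a sequence of violations with $\|a\|_\infty\to0$ and $\|a\|\to\alpha$. By Lindeberg's theorem, the corresponding sums converge in law to $\alpha G$. Since $\Phi$ is continuous and nonnegative, $\liminf m(a)\ge\mathbb E\Phi(\alpha G)\ge\phi^\star$, a contradiction.

Decrease $\eta$ so that $\eta<1$, $\eta K\le1$ and $\eta\phi^\star\le\epsilon_0/2$, and apply Lemma 1. At most a fraction $\eta$ of the vertices escape both bounds, and they contribute nonnegatively. The average is therefore at least $\phi^\star-\epsilon_0$. $\square$

**From the subspace to a layer.** For rational $\kappa$, $w_0\in\mathbb Q^q$ and rational $\nu\ge\kappa/(\kappa-1)$, define
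$$
w=(w_0,\dots,w_0),\qquad H=\kappa(I-\Pi)+\frac{\kappa\nu}{\kappa+\nu}\Pi.\tag{6}
$$
Assumption 1 holds. Minimizing the quadratic in $h$ shows that
$$
f(x)=\min_{h\in V}\left\{\kappa\|x-w-h\|^2+\nu\|h\|^2\right\}.\tag{7}
$$

### A.3 Proof of Theorem 2

First let $\kappa$ be rational. Use (6) with $w_0=\mathbf 1$ and $\nu=\kappa/(\kappa-1)$, so that $H=\kappa(I-\Pi)+\Pi$. We take $\xi=\chi-\mathbb E\chi$ for a random $\chi\in\{0,1\}^q$ specified below, and
$$
\Phi(h)=\sum_{i=1}^q\Big(\min\{\kappa(1+h_i)^2,\lambda\}+\nu h_i^2\Big),\qquad\lambda>0.
$$

Vectors with identical blocks are orthogonal to $V$. In particular, $f(0)=\kappa qn$. In the YES case, for any scalars $a,b$, there is an $x$ whose blocks are distributed as $a\mathbf 1+b\chi$ and for which
$$
f(x)/n=\kappa\|(a-1)\mathbf 1+b\,\mathbb E\chi\|^2+b^2\,\mathbb E\|\xi\|^2.\tag{8}
$$

For each coordinate, $\kappa(x_i-1-h_i)^2+\lambda\mathbf 1[x_i\ne0]\ge\min\{\kappa(1+h_i)^2,\lambda\}$. So in the NO case, (7) and Lemma 2 give
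$$
\big(f(x)+\lambda\|x\|_0\big)/n\ge\phi^\star-\epsilon_0\qquad\text{for all }x.\tag{9}
$$

**The test with many scales.** Take $L$ disjoint sets of coordinates, of sizes $4,4^2,\dots,4^L$. Let $\chi$ mark one uniformly random coordinate in each set, independently. Then $q=\sum_j4^j$ and
$$
\|\chi\|_0=L,\qquad\mu:=\|\mathbb E\chi\|^2=\sum_{j=1}^L4^{-j}\le\tfrac13,\qquad\mathbb E\|\xi\|^2=L-\mu.
$$

**Lemma 3.** *Let $r\in(0,1)$, $\lambda\in\{\kappa(1-r)^2,\kappa(1+r)^2\}$ and $L\ge9\kappa/r^2+1$. Then $\phi^\star\ge q\min\{\kappa,\lambda\}$.*

*Proof.* On $[-r,r]$, the function $y\mapsto\min\{\kappa(1+y)^2,\lambda\}$ equals $\lambda$ for the first choice of $\lambda$, and $\kappa(1+y)^2$ for the second. In both cases, its even part there is at least $\min\{\kappa,\lambda\}$. The function is nonnegative everywhere. By the symmetry of $G$,
$$
\mathbb E\Phi(\alpha G)\ge q\min\{\kappa,\lambda\}-\kappa\sum_i\Pr(|\alpha G_i|>r)+\alpha^2(L-\mu).\tag{10}
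$$

The case $\alpha=0$ is immediate, so let $\alpha>0$. A coordinate in the $j$-th set has variance $\sigma_j^2=4^{-j}(1-4^{-j})$. Put $u_j=\alpha^2\sigma_j^2/r^2$. Markov's inequality for the fourth moment gives
$$
\Pr(|\alpha G_i|>r)\le\min\{1,3u_j^2\}\le3u_j\min\{u_j,1/u_j\}.
$$

Since $u_{j+1}\le u_j/3$, summing two geometric series gives $\sum_j\min\{u_j,1/u_j\}\le3$. Also $4^ju_j\le\alpha^2/r^2$. The sum of probabilities in (10) is therefore at most $9\alpha^2/r^2$, whatever the value of $L$. By our choice of $L$, the last term of (10) dominates the negative term. $\square$

**Part (a).** Take $k=(q-L)n$, $\lambda=\kappa(1-r)^2$ and $\epsilon_0=1$. In the YES case, use the blocks $\mathbf 1-\chi$. By (8),
$$f_k^\star/n\le\kappa\mu+L-\mu\le L+\kappa.$$
In the NO case, (9) and Lemma 3 give $f(x)/n\ge\lambda L-1$ for every $k$-sparse $x$. The ratio of these two bounds tends to $\kappa(1-r)^2$ as $L\to\infty$. It exceeds $\kappa-\epsilon$ for small $r$ and large $L$.

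For a prescribed $\beta$, take $L$ so large that $k/d=1-L/q\ge\beta$. Then append coordinates with weight $0$, on which $H=\kappa I$, until $k=\lfloor\beta d\rfloor$. This does not change $f_k^\star$.

**Part (b).** Take $k=Ln$, $\lambda=\kappa(1+r)^2$ and $\epsilon_0=1$. In the YES case, use the blocks $\kappa\chi$. By (8),
$$
\Gamma_k^\star/n\ge\kappa q-\kappa(q-2\kappa L+\kappa^2\mu)-\kappa^2(L-\mu)\ge\kappa^2(L-\kappa).
$$
In the NO case, (9) and Lemma 3 give $\Gamma(x)/n\le\lambda CL+1$ for every $Ck$-sparse $x$. The ratio of the second bound to the first tends to $(1+r)^2C/\kappa$. It is below $C/\kappa+\epsilon$ for small $r$ and large $L$.

**Part (c).** Now let $q=\lceil2C\rceil\le3C$, and let $\chi$ mark one uniformly random coordinate among $q$. Take $k=n$ and $\lambda=\kappa/16$. In the YES case, the blocks $q\chi$ give $f_k^\star/n\le q^2$.

Let $Z$ be a standard Gaussian with density $\varphi$. For every $\sigma>0$,
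$$
\Pr\big(|1+\sigma Z|\le\tfrac14\big)\le\frac1{2\sigma}\varphi\Big(\frac3{4\sigma}\Big)\le\frac23\varphi(1)<\frac16 .
$$
For $\sigma=0$ this probability is zero. Thus $\phi^\star\ge\frac56\lambda q$. In the NO case, (9) gives, for every $Ck$-sparse $x$,
$$f(x)/n\ge\tfrac56\lambda q-\lambda C-\epsilon_0\ge\kappa q/48-\epsilon_0.$$
For small $\epsilon_0$, the ratio of the two bounds is at least $\kappa/(145C)$.

In each part, an algorithm for the stated task would distinguish the two cases of Lemma 2.

**Normalization.** All three gaps have slack. We may therefore run the construction with a rational $\kappa'$ slightly below $\kappa$, which also handles irrational $\kappa$. By Lemma 2, we may require $\kappa'(1-\delta)\le H_{ii}\le\kappa'$ for any fixed $\delta>0$. After diagonal rescaling, the condition number is then at most $\kappa'/(1-\delta)\le\kappa$.

Finally, $H=\mathbf X^\top\mathbf X$ for a rational $\mathbf X$ computable in polynomial time. Take an $LDL^\top$ factorization and write each pivot as $a/b=ab/b^2$. Expand $ab$ in binary, and note that each power of two is a sum of at most two squares. $\square$

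### A.4 Proof of Theorem 3

We use three standard facts.

- For an absolute $c_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates a fraction $c_0$ of the clauses. This holds when each clause has three distinct variables and each variable occurs in five clauses (Feige, 1998).
- If a two-prover game has constant answer size and value at most $1-\Omega(1)$, its $t$-fold parallel repetition has value $e^{-\Omega(t)}$ (Raz, 1998).
- For every $m$, one can construct a bounded-degree expander on $[m]$. Every real function $\sigma$ on its vertices, with mean $\bar\sigma$, satisfies $\sum_e|\sigma(e)-\bar\sigma|\le O(1)\sum_{e\sim e'}|\sigma(e)-\sigma(e')|$.

Parallel repetition is a classical source of hardness for sparse solutions (Arora et al., 1997). To control $\kappa$, we check only one repetition at a time.

**Construction.** Take a formula as above, with $m$ clauses. In the base game, choose a variable $v$ and two independent uniformly random clauses $e,e'$ containing it. Each prover gives a satisfying assignment to its clause, and they win if they agree on $v$.

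In the NO case, the value is at most $1-c_0/3$. Indeed, assigning each variable according to the second prover's answer on a random clause containing it gives a global assignment. The first prover must disagree with this assignment somewhere on each violated clause. Choose $t=\Theta(\log\kappa)$ so that the repeated game has value below $0.007/\kappa^2$.

Index $\mathbb R^{7m}$ by pairs of a clause and a satisfying assignment to it. Define a matrix $A$ with two kinds of rows:

1. For each triple $(v,e,e')$ and each bit, take the sum of the entries of $e$ that assign this bit to $v$, minus the same sum for $e'$.
2. For each expander edge $e\sim e'$, take the sum of all entries of $e$, minus the sum of all entries of $e'$.

Every row and column of $A$ has $O(1)$ nonzero entries, all equal to $\pm1$. So $\|A\|^2\le K$ for an absolute integer $K$. On $(\mathbb R^{7m})^{\otimes t}$, let $A_j$ apply $A$ to the $j$-th factor. Set
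$$
H=I+\frac{\kappa-1}{tK}\sum_{j=1}^tA_j^\top A_j,\qquad w=H^{-1}\mathbf 1,\qquad k=m^t.
$$
Assumption 1 holds, and $\Gamma(x)=2\langle\mathbf 1,x\rangle-x^\top Hx$.

**YES case.** A satisfying assignment gives a $0/1$ vector in $\ker A$ with $m$ ones. Its $t$-th tensor power is $k$-sparse and has $\Gamma=k$.

**NO case.** Suppose that $\Gamma(x)\ge k/2$ and $\|x\|_0\le Ck$, where $C=c\kappa/\log^2\kappa\le\kappa$. Since $\Gamma(x)\le\langle\mathbf 1,x\rangle^2/(x^\top Hx)$, we can rescale $x$ so that $\langle\mathbf 1,x\rangle=k$ and $x^\top Hx\le2k$.

Then $\sum_j\|A_jx\|^2=O(tk/\kappa)$. The vectors $A_jx$ have $O(tCk)$ nonzero entries in total. By Cauchy–Schwarz,
$$
\delta:=\frac1k\sum_j\|A_jx\|_1=O\big(t\sqrt{C/\kappa}\big)=O(\sqrt c).
$$

For a tuple of clauses $\mathbf e$, let $x_{\mathbf e}$ be the corresponding block of $x$, and let $\sigma(\mathbf e)$ be the sum of its entries. For uniform $\mathbf e$, we have $\mathbb E\sigma=1$. Write $\mathbb E_j$ for averaging over the $j$-th clause. Telescoping and the expander inequality give
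$$
\mathbb E|\sigma-1|\le\sum_j\mathbb E|\sigma-\mathbb E_j\sigma|=O(\delta).
$$

Draw $(\mathbf v,\mathbf e,\mathbf e')$ as in the repeated game. Let $p_{\mathbf e}\in\mathbb R^{\{0,1\}^t}$ be the signed marginal of $x_{\mathbf e}$ on the values of $\mathbf v$. Change $\mathbf e$ into $\mathbf e'$ one clause at a time.

The $j$-th change in $p$ is a marginal of those entries of $A_jx$ that are indexed by $(v_j,e_j,e_j')$ and the other clauses. This index is uniform over $15m\cdot m^{t-1}\ge k$ possibilities. Marginalization does not increase the $\ell_1$ norm, so
$$
\mathbb E\|p_{\mathbf e}-p_{\mathbf e'}\|_1\le\delta.
$$

For small $c$, Markov's inequality shows that
$$\|p_{\mathbf e}\|_1\ge\sigma(\mathbf e)>\tfrac12>\|p_{\mathbf e}-p_{\mathbf e'}\|_1$$
with probability at least $0.9$. On this event, the supports of the two marginals intersect. With probability at least $0.8$, both blocks have at most $10\kappa$ nonzero entries.

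Let each prover answer with a uniformly random element of the support of its block. They win with probability at least $0.7/(100\kappa^2)$, contradicting the choice of $t$. $\square$

### A.5 Proof of Corollary 1

For the upper bounds, minimize $f(U)-\|U\|_F^2+\operatorname{tr}Y$ subject to
$$\begin{pmatrix}Z&U\\U^\top&Y\end{pmatrix}\succeq0,\qquad Z\preceq I,\qquad\operatorname{tr}Z\le k.$$
This is a convex relaxation. For $U$ of rank at most $k$, take $Y=U^\top U$ and let $Z$ project onto the range of $U$.

Diagonalize $Z=\sum_iz_iv_iv_i^\top$. The matrices $U_i=v_iv_i^\top U$ are mutually orthogonal, have rank at most one, and sum to $U$. Moreover, $\operatorname{tr}Y\ge\sum_i\|U_i\|_F^2/z_i$. Repeat Section A.1 with these components, replacing $\operatorname{top}_s$ by the truncated singular value decomposition.

For the lower bounds, place the instance (6) on the diagonal, and let $H$ act as $\kappa$ on off-diagonal entries. Then
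$$f(U)=\min_{h\in V}\{\kappa\|U-\operatorname{Diag}(w+h)\|_F^2+\nu\|h\|^2\}.$$
A diagonal matrix has a best rank-$s$ approximation that is diagonal. So for every $s$, the optimal rank-$s$ error equals the optimal $s$-sparse error of the original instance. $\square$

### A.6 Proof of Theorem 4

**Part (a).** We build a test from the solution of (4).

We may assume that every $p_{bj}:=(Z_{bj})_{00}$ is positive. To arrange this at negligible cost, mix the solution with the moments of a distribution that uses every $Q_j$ in every group.

By the range constraint, $Z_{bj}/p_{bj}$ specifies a mean $m\in Q_j$ and a covariance $\Sigma$ supported on the direction space of $Q_j$. If $\varepsilon$ is a vector of independent signs, then $m+\Sigma^{1/2}\varepsilon$ lies in $Q_j$ and has these moments. Mixing over $j$ gives a finitely supported random vector $y_b$. It has mean $\bar x_b$, covariance $S_{bb}$, and expected price at most $\sum_jc_jp_{bj}$.

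By Gaussian regression, $(Tg)_b$ is the sum of $K_bg_b$, for some matrix $K_b$, and an independent centered Gaussian vector with some covariance $\Lambda_b$. Using fresh signs, and independently over the groups, define
$$
\xi_b=K_b(y_b-\bar x_b)+\Lambda_b^{1/2}\varepsilon_b .
$$
Then $(y_b,\xi_b)$ has the same first and second moments as $(\bar x_b+g_b,(Tg)_b)$.

Put
$$w_0=w+T(\bar x-w),\qquad A_0=(\bar x-w)^\top HT(\bar x-w)\ge0.$$
Apply the equality case of (2) at $u=\bar x+g$ and take expectations. Since the moments agree in each group,
$$
\mathrm{val}=A_0+B+\kappa\,\mathbb E\|y-w_0-\xi\|^2+\sum_{b,j}c_jp_{bj}\ \ge\ A_0+B+\mathbb E\psi(w_0+\xi).\tag{11}
$$

Now apply (2) at $u=\bar x+\alpha g$. The candidate $x_\alpha=\operatorname{round}(\hat u)$ satisfies
$$
\mathbb EF(x_\alpha)\le A_0+J(\alpha),\qquad J(\alpha):=\mathbb E\psi(w_0+\alpha Tg)+\alpha^2B.\tag{12}
$$

The matrices $H$ and $T$ commute, and $HT\succeq T\succeq\frac\kappa{\kappa-1}T^2$. Therefore
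$$B\ge\tfrac\kappa{\kappa-1}\,\mathbb E\|Tg\|^2=\tfrac\kappa{\kappa-1}\,\mathbb E\|\xi\|^2.$$
If $B=0$, then $\xi=0$, and (11) and (12) give $\mathbb EF(x_0)\le\mathrm{val}$.

If $B>0$, then $\xi\not\equiv0$, and $(w_0,\nu,\xi)$ with $\nu=B/\mathbb E\|\xi\|^2$ is a test. Its Gaussian $G$ has the same law as $Tg$ on each group, and $\psi$ is a sum over groups. Hence $J(\alpha)=\mathbb E\Phi(\alpha G)$. Definition 2 and (11) now give
$$
A_0+\min_{\alpha\ge0}J(\alpha)\le A_0+\rho^\star(\mathrm{val}-A_0)\le\rho^\star\,\mathrm{val}.
$$

It remains to check the grid. The minimizer satisfies $\alpha^2B\le\kappa\,\mathrm{val}$, so it lies in the range searched. The function $\sqrt\psi$ is $\sqrt\kappa$-Lipschitz, being a minimum of such functions. By the triangle inequality in $L^2$, $\sqrt{A_0+J(\alpha)}$ is Lipschitz in $\alpha$ with constant
$$\sqrt{\kappa\,\mathbb E\|Tg\|^2+B}\le\sqrt{\kappa B}.$$
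Passing to the nearest grid point increases it by at most $\eta\sqrt{\mathrm{val}}$. Since $\mathrm{val}\le F^\star$, part (a) follows.

**Part (b).** Choose a test whose ratio exceeds $\rho$. The infimum over $\alpha$ can be restricted to $\alpha^2\le\Phi(0)/\mathbb E\|\xi\|^2$, so the ratio is continuous in the data of the test. We may therefore take $w_0$, $\nu$, the support points and their probabilities to be rational, recentering $\xi$ after the perturbation.

Apply Lemma 2 and form the instance (6). Exchanging the two minimizations in (7) gives
$$
F^\star=\min_{h\in V}\sum_\omega\Phi(h_\omega).
$$
This is at most $n\,\mathbb E\Phi(\xi)$ in the YES case and at least $n(\phi^\star-\epsilon_0)$ in the NO case. For small $\epsilon_0$, the ratio of these bounds exceeds $\rho$. $\square$

### A.7 Proof of Proposition 2

Put $\rho=1+(\kappa-1)N/(N+1)$. It suffices to show that $\Phi(0)\le\rho\,\mathbb E\Phi(\xi)$ for every test.

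Let $x=\operatorname{round}(w_0+\xi)$, $\bar x=\mathbb Ex$ and $z_i=\Pr(x_i\ne0)$. Since $\mathbb E\xi=0$, inequality (3) gives
$$
\mathbb E\Phi(\xi)=\kappa\|\bar x-w_0\|^2+\kappa\,\mathbb E\|x-\bar x-\xi\|^2+\nu\,\mathbb E\|\xi\|^2\ge\kappa\|\bar x-w_0\|^2+\mathbb E\|x-\bar x\|^2 .
$$
By Cauchy–Schwarz, $\bar x_i^2\le z_i\,\mathbb Ex_i^2$. Minimizing over each $\bar x_i$, we obtain
$$
\mathbb E\Phi(\xi)\ge\kappa\sum_iw_{0,i}^2\,\vartheta(z_i),\qquad\vartheta(z):=\frac{1-z}{1+(\kappa-1)z}.
$$

Within one group, order the coordinates so that $w_{0,1}^2\ge\dots\ge w_{0,M}^2$. The function $\vartheta$ is nonnegative, convex and decreasing on $[0,1]$, and $\sum_iz_i\le N$. So for $N<m\le M$,
$$
\sum_{i\le m}\vartheta(z_i)\ge m\,\vartheta(N/m)=\frac{m-N}{1+(\kappa-1)N/m}\ge\frac{m-N}\rho.
$$
Summation by parts gives
$$\sum_iw_{0,i}^2\,\vartheta(z_i)\ge\rho^{-1}\sum_{i>N}w_{0,i}^2.$$
The group contributes exactly $\kappa\sum_{i>N}w_{0,i}^2$ to $\Phi(0)$. Summing over the groups completes the proof. $\square$
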